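# Sampling Error and Iteration Error Multiply in Extensive-Form Games with Few Players and Few Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

A large extensive-form game can be examined by simulating plays or by evaluating strategy profiles exactly. With $k\Gamma$ simulated plays, where $\Gamma$ is the sequence complexity, equilibrium error falls as $1/\sqrt k$. With $T$ evaluations, the fastest known dynamics for extensive-form correlated equilibria have error about $1/T$. We show that the two rates multiply. For a fixed number of players with perfect recall, bounded utilities and known information sets, we compute a distribution whose expected regret, summed over all triggers, is $\tilde O(1/(T\sqrt k))$. Chance moves and correlations between observations are arbitrary. The hidden factor is polynomial in $\log(\Gamma Tk)$ and in the *width* of the game, which is exponential in the number of moves of one player but does not depend on how much the players observe. For two players, evaluations can replace simulations, and the bound becomes $\tilde O(1/(T\sqrt{k+T}))$. We prove that no algorithm beats the latter rate, even in zero-sum games with one binary move per player. For bounded width, this determines the optimal rate up to logarithms whenever $k\ge T$, and for all $k$ and $T$ when there are two players. These are bounds on queries in exact real arithmetic, and we claim no improvement in running time.

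## 1 INTRODUCTION

Many sequential interactions are large because of what the agents can observe. A card player or a bidder makes a few decisions, each in one of a vast number of situations. A solver learns about such a game in two ways. It can simulate a play, which is cheap but noisy. It can also compute the exact value of every action against a given strategy profile, which takes a pass over the whole game tree. We ask what accuracy can be bought with given amounts of each.

Dudík and Gordon [2009] compute extensive-form correlated equilibria (EFCEs) [von Stengel and Forges, 2008] by sampling nature's moves and running a boosting algorithm on the sample. Their guarantee is a *sum* of sampling errors and an iteration error, and the last is of order $t^{-1/2}$ after $t$ rounds. In three-player poker they observed a much faster decay, close to $t^{-3/2}$.

Several later approaches improve on their guarantee. No-regret dynamics [Farina et al., 2022] can reach an EFCE at rate $\log T/T$, with a factor polynomial in $\Gamma$ [Anagnostides et al., 2023]. Ellipsoid methods find exact equilibria in polynomial time [Huang and von Stengel, 2008], but say nothing when the number of evaluations is far below $\Gamma$. For zero-sum matrix games, Karmarkar et al. [2025, 2026] obtain the rate $T^{-3/2}$ by learning a model of the matrix while solving it, and this rate is optimal [Kornowski and Shamir, 2025; Wu and Fang, 2026]. Sampled models also accelerate convex-concave problems with similar Hessians [Beznosikov et al., 2021]. These accelerations use the monotonicity of zero-sum games, which general games lack.

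We prove three results. The notation $\tilde O$ is as in the abstract.

- For any fixed number of players, a model of the game with uniform error $\theta$ and bounded total weight, together with $T$ evaluations, yields regret $\tilde O(\theta/T)$ (Theorem 4). Building the model from $k\Gamma$ plays gives $\tilde O(1/(T\sqrt k))$ (Corollary 5). Thus $t$ evaluations and $t\Gamma$ plays give the rate $t^{-3/2}$ in the worst case.
- For two players, evaluations alone give $\tilde O(T^{-3/2})$, provided they report the gradients of both utilities in both strategies (Theorem 7).
- No algorithm improves on $1/(T\sqrt{k+T})$ by more than logarithms (Theorem 9). Unlike the lower bounds for matrix games, this one allows samples and covers the whole trade-off.

The main tool is a learning rule under which *every coordinate* of every strategy moves little, at all time scales, whatever the payoffs. Along such a path, the changes in the model's error have total size about $\theta$, measured in a square-sum sense, however long the path is.

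## 2 DEFINITIONS

There are $N\ge2$ players with perfect recall, and nature. Utilities lie in $[-1,1]$. Each player has at least one information set, and information set $i$ offers $A_i\ge2$ actions. The *sequence complexity* is $\Gamma=\sum_iA_i$, summed over the players' information sets.

The set $\Sigma_n$ of *sequences* of player $n$ consists of $\emptyset$ and the pairs $(i,a)$ of an information set and an action. The player's last sequence before $i$ is $\mathrm{par}(i)$. We write $\preceq$ for the tree order on one player's sequences or information sets. A *strategy* is a vector $x_n\ge0$ on $\Sigma_n$ with $x_n(\emptyset)=1$ that satisfies the flow constraints $\sum_ax_n(i,a)=x_n(\mathrm{par}(i))$.

Let $W(\sigma)$ be the product of $A_i$ over the player's own information sets on the path to $\sigma$. The *width* is $W=\max_\sigma W(\sigma)$. Such a path has at most $\log_2W$ information sets, which offer at most $W$ actions in total. The three-player Indian poker of Dudík and Gordon has $W=4$ for every deck size, while $\Gamma$ grows quadratically with the deck.

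The *payoff tensor* $U_n$ is indexed by $\Sigma_1\times\dots\times\Sigma_N$. Each entry sums nature's probability times the utility of $n$ over the leaves with the given last sequences. Viewed as a multilinear form, $U_n(x)$ is the expected utility under the profile $x$. Let $g_n(x)=\nabla_nU_n(x)$ be its gradient in $x_n$.

For a tensor $F$, let $\|F\|_1$ be the sum of its absolute entries, and define the *cut norm*
$$\|F\|_\square=\max\{|F(\xi_1,\dots,\xi_N)|:\ \|\xi_m\|_\infty\le1\text{ for all }m\}.$$
Uniform play reaches a leaf with at least $W^{-N}$ times nature's probability, so $\|U_n\|_1\le W^N$.

### 2.1 QUERIES

The algorithm knows each player's tree of sequences. It learns about nature and the utilities through two queries, each taking a profile $x$:

- A *simulation* plays the game once and returns the players' last sequences and utilities.
- An *evaluation* returns $\nabla_mU_n(x)$ for all $m$ and $n$.

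Only Section 3.4 uses gradients with $m\ne n$. Arithmetic is over the reals.

### 2.2 EQUILIBRIA

In an EFCE, a moderator draws a profile of pure strategies from a distribution $p$ and reveals each recommendation when its information set is reached. A causal deviation obeys until it receives a *trigger* $\sigma=(j,a)$, and then follows a *continuation* $y$. The continuation is a strategy for the subtree starting at $j$, extended by zero.

We measure error by the *total regret*
$$\mathrm{Reg}(p)=\sum_n\sum_{\sigma\in\Sigma_n\setminus\{\emptyset\}}\max_y\big(\text{expected gain of the deviation }(\sigma,y)\text{ under }p\big)^+ .$$
It is zero exactly at an EFCE. It also bounds the gain from using many triggers at once. If the players randomize independently according to $x$, the gain of $(\sigma,y)$ is
$$\big\langle x_n(\sigma)\,y-x_n\mathbf 1_{\succeq\sigma},\ g_n(x)\big\rangle,\tag{1}$$
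where $x_n\mathbf 1_{\succeq\sigma}$ keeps the entries at and below $\sigma$.

## 3 MAIN ALGORITHM

The algorithm runs learning dynamics on model tensors $\hat U_n$ with gradients $\hat g_n$. Time is divided into $T$ blocks of $K$ steps. One evaluation at the start of a block removes the model's current error. A second, at a random step, gives an unbiased correction for the block, as in variance reduction [Carmon et al., 2019; Alacaoglu and Malitsky, 2022]. What remains to be controlled is the *change* in the model's error within blocks.

For a real sequence $a$, define its *variation*
$$\mathrm{var}(a)=\max_{\tau_0<\tau_1<\cdots}\Big(\sum_l(a_{\tau_{l+1}}-a_{\tau_l})^2\Big)^{1/2}.$$
We write $a\lesssim b$ if $a\le C_N(W\ln(\Gamma TK))^{CN}b$, where $C$ is absolute and $C_N$ depends only on $N$.

We need three claims, proved in Sections 3.1–3.3. The first gives a scalar learner that sees each payoff before acting.

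**Claim 1.** *Let $\eta>0$ and $B\ge4$. There is a deterministic rule that outputs $w_\tau\in(0,1)$ after reading $d_1,\dots,d_\tau$, such that on every input with at most $B$ terms and $\sum_\tau|d_\tau|\le\eta B$,*
$$\sum_\tau w_\tau d_\tau\ge\Big(\sum_\tau d_\tau\Big)^+-\eta,\qquad \mathrm{var}(\ln w)=O(\ln^2B).$$

We run one copy of this rule for each *index* $\kappa$. An index of a player is either a trigger $\sigma=(j,a)$ or a pair $(\sigma,(i,b))$ with $i\succeq j$. The set $\mathcal K$ of all players' indices has size at most $2W\Gamma$.

Fix a player and positive weights $w_\kappa$. Let $y^\sigma_i$ be the continuation from $i$ that, at every information set $i'$, chooses $b$ with probability proportional to $w_{\sigma,(i',b)}$. Let $y^\sigma_{i,b}$ be the same continuation with its first action fixed to $b$. For a strategy $x$, define vectors with entries in $[-1,1]$:
$$c_\sigma=x(\sigma)\,y^\sigma_j-x\mathbf 1_{\succeq\sigma},\qquad c_{\sigma,(i,b)}=x(\sigma)\,(y^\sigma_{i,b}-y^\sigma_i).$$

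**Claim 2.** *From a player's weights one can compute in polynomial time a strategy $x$ with the following properties.*

*(a) $\sum_\kappa w_\kappa c_\kappa=0$.*

*(b) $x(\sigma)y-x\mathbf 1_{\succeq\sigma}=c_\sigma+\sum_\pi y(\pi)c_{\sigma,\pi}$ for every trigger $\sigma$ and continuation $y$.*

*(c) Each sequence $\pi$ has a fixed set $\mathcal K(\pi)$ of at most $2W^2$ indices outside which $c_\kappa(\pi)=0$. The numbers $x(\pi)$ and $c_\kappa(\pi)$ depend only on the weights in $\mathcal K(\pi)$. They are $O(W)$-Lipschitz in the logarithms of those weights, in the maximum norm.*

The third claim turns a uniform bound on a tensor into a bound along a path.

**Claim 3.** *Let $x^0,\dots,x^R$ be profiles, $R\le2T$, in which every coordinate has variation at most $V$, where $V\ge1$. For every tensor $F$ and player $n$,*
$$\sum_{\pi\in\Sigma_n}\Big(\sum_{t=1}^R\big[\nabla_nF(x^t)-\nabla_nF(x^{t-1})\big](\pi)^2\Big)^{1/2}\le C_N\big(V\ln^2(\Gamma T)\big)^N\|F\|_\square .$$

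The algorithm is given in Fig. 1. An inner product with $c_\kappa$ uses the gradient of the player who owns $\kappa$. Counting the latest payoff twice is the usual optimistic prediction [Rakhlin and Sridharan, 2013].

> **Input:** integers $T,K$; tensors $\hat U_n$ with $\|\hat U_n\|_1\le L:=16W^N$
>
> For each $\kappa\in\mathcal K$, start the rule of Claim 1 with $\eta=1/|\mathcal K|$ and $B=22LTK|\mathcal K|$. Set $\tilde r_{\kappa,0}=0$.
>
> For $t=1,\dots,T$:
> - For $\tau=(t-1)K+1,\dots,tK$:
>   - Give rule $\kappa$ the input that brings its total input to $\sum_{\tau'<\tau}\tilde r_{\kappa,\tau'}+\tilde r_{\kappa,\tau-1}+\sum_{t'<t}e_{\kappa,t'}$. Receive $w_{\kappa,\tau}$.
>   - Compute $x^\tau$ and $c^\tau_\kappa$ by Claim 2.
>   - If $\tau$ starts the block, evaluate $x^\tau$ and set $o_t=g(x^\tau)-\hat g(x^\tau)$.
>   - Set $\tilde r_{\kappa,\tau}=\langle c^\tau_\kappa,\hat g(x^\tau)+o_t\rangle$.
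> - Draw a uniform step $s=s(t)$ of the block and evaluate $x^s$.
> - Set $e_{\kappa,t}=K\langle c^s_\kappa,\ g(x^s)-\hat g(x^s)-o_t\rangle$.
>
> **Output:** the distribution $p$ that draws $\tau$ uniformly and then draws each player's pure strategy independently from $x^\tau$.

Figure 1: *Equilibrium computation with a model.*

**Theorem 4.** *Let $\theta=\max_n\|U_n-\hat U_n\|_\square$. The algorithm of Fig. 1 makes $2T$ evaluations, and*
$$\mathbb E\,\mathrm{Reg}(p)\lesssim\frac{\theta+1/K}{T}.$$

*Proof.* We have $|\tilde r|\le3L$ and $|e|\le4KL$, so Claim 1 applies to every index. This remains true if we append a final input that brings the total to
$$\tilde R_\kappa=\sum_\tau\tilde r_{\kappa,\tau}+\sum_te_{\kappa,t}.$$
By Claims 1 and 2(c), every $w_\kappa$, $x(\pi)$ and $c_\kappa(\pi)$ has variation at most $V=O(W^2\ln^2B)$.

Fix $\kappa$ and drop it from the notation. Regrouping the inputs gives
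$$\begin{aligned}\sum_{\tau=1}^{TK+1}w_\tau d_\tau={}&\sum_{\tau=1}^{TK}w_\tau\tilde r_\tau+\sum_tw_{s(t)}e_t\\&+\sum_{\tau=1}^{TK}(w_{\tau+1}-w_\tau)(\tilde r_\tau-\tilde r_{\tau-1})+\sum_t(w_{tK+1}-w_{s(t)})e_t .\end{aligned}$$
When summed over $\kappa$, the first two terms vanish by Claim 2(a). In each of the last two, the increments of $w$ are taken over disjoint intervals. Write $\Delta\tilde r$ for the sequence $\tilde r_\tau-\tilde r_{\tau-1}$. Claim 1 and Cauchy–Schwarz give
$$\sum_\kappa\tilde R_\kappa^+\le1+V\sum_\kappa\big(\|\Delta\tilde r_\kappa\|_2+\|e_\kappa\|_2\big).\tag{2}$$

To bound the first norm, let $|a|_*=\max|a_\tau|+\mathrm{var}(a)$. This norm is submultiplicative, and it does not increase when a sequence is frozen at the start of each block. Each coordinate of $\hat g(x^\tau)+o_t$ is a linear combination of products of $N-1$ strategy coordinates, some of them frozen. For each player, the absolute coefficients total at most $3L$ over all coordinates. Each coordinate enters at most $2W^2$ of the $\tilde r_\kappa$. Hence
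$$\sum_\kappa\|\Delta\tilde r_\kappa\|_2\le 6NW^2L(1+V)^N\lesssim1.\tag{3}$$

For the second norm, note that $g_n-\hat g_n=\nabla_n(U_n-\hat U_n)$. Apply Claim 3 to the path that lists the first step and the selected step of each block. With the triangle inequality and Claim 2(c), this gives
$$\sum_\kappa\|e_\kappa\|_2\lesssim K\theta.\tag{4}$$
Along the realized path, this bound holds for *every* way of selecting one step per block.

Let $\bar e_{\kappa,t}$ be the average of $e_{\kappa,t}$ over the $K$ choices of $s(t)$. By convexity, $\bar e$ also satisfies (4). The true totals are
$$R_\kappa:=\sum_\tau\langle c_\kappa^\tau,g(x^\tau)\rangle=\tilde R_\kappa-\sum_t(e_{\kappa,t}-\bar e_{\kappa,t}).$$
The last sum is a martingale. The expected absolute value of a martingale started at zero is at most a constant times the expected Euclidean norm of its increments [Davis, 1970]. Thus $\sum_\kappa\mathbb E|R_\kappa-\tilde R_\kappa|\lesssim K\theta$.

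Finally, (1) and Claim 2(b) give $\mathrm{Reg}(p)\le\sum_\kappa R_\kappa^+/(TK)$. By (2)–(4), its expectation is $\lesssim(1+K\theta)/(TK)$. □

**Corollary 5.** *For all integers $k,T\ge1$, taking $K=\lceil\sqrt k\rceil$, one can obtain $\mathbb E\,\mathrm{Reg}(p)\lesssim1/(T\sqrt k)$ from $k\Gamma$ simulations and $2T$ evaluations. For fixed $N$, the number of operations is polynomial in $\Gamma,W,k,T$.*

*Proof.* Simulate uniform play. A play with last sequences $(\sigma_1,\dots,\sigma_N)$ and utility $u_n$ defines a tensor with the single entry $u_n\prod_mW(\sigma_m)$ at that position. Its mean is $U_n$, and its $\ell_1$ norm is at most $W^N$. Let $\hat U_n$ be the average over the plays.

The cut norm is a maximum over at most $2^{2\Gamma}$ sign patterns. Hoeffding's inequality therefore gives $\mathbb E\theta=O(W^N/\sqrt k)$. Apply Theorem 4 conditionally on the model. □

### 3.1 A LEARNER OF SMALL VARIATION

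The rule tilts its output toward the recent trend at every dyadic amplitude. Any oscillation then earns a profit, and the profit is bounded. Trading arguments of this kind appear in Vovk [2008]. Karmarkar et al. [2026] control the total movement of a zero-sum solver at many time scales by a different method.

*Proof of Claim 1.* Rescale so that $\eta=1$. We construct a continuous, piecewise monotone path $z$ starting at $0$.

For $2\le j\le\lceil\log_2B\rceil$, let $\delta_j=2^{-j}$. Let $\psi_j$ start at $0$ and move with $z$, except that it stays put when it would leave $[-\delta_j,\delta_j]$. Put
$$\psi=\sum_j\psi_j\in[-\tfrac12,\tfrac12],\qquad\varphi=\int\psi\,dz,\qquad\alpha=e^{\varphi+z},\qquad\beta=e^{\varphi-z},$$
$$w=\frac{\alpha(1+\psi)}{\alpha(1+\psi)+\beta(1-\psi)}.$$
The difference $z-\psi_j$ moves only when $\psi_j=\pm\delta_j$, and then in the direction of that sign. If $M_j$ is the total distance it has travelled, then $\int\psi_j\,dz=\psi_j^2/2+\delta_jM_j$. Consequently
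$$\varphi\ge\sum_j\delta_jM_j\ge0.\tag{5}$$

Let $Z=\alpha-\beta=2e^\varphi\sinh z$. Differentiating,
$$dZ=\big(\alpha(1+\psi)+\beta(1-\psi)\big)dz,\qquad d\alpha=w\,dZ,\qquad d\beta=(w-1)\,dZ.$$
On input $d_\tau$, move $z$ monotonically until $Z$ has changed by $d_\tau$, and output the current $w$. Such a point exists by (5). (It can be found by bisection. Tracking the total input to within $\rho$ changes the first inequality of the claim by $O(B\rho)$.)

We have
$$\ln\frac{w}{1-w}=2z+\ln\frac{1+\psi}{1-\psi},\tag{6}$$
so $w$ moves in the same direction as $Z$. Hence $w_\tau d_\tau\ge\int w\,dZ$ over step $\tau$. Summing gives $\sum w_\tau d_\tau\ge\alpha-1\ge Z^+-1$, which is the first inequality.

Next, $\alpha,\beta\le1+B$ throughout, so $\varphi+|z|\le\ell:=\ln(1+B)$. Take at most $B$ disjoint intervals of the path. Let $\Delta$ be the increment of $z$ on one of them, and let $M_j'$ be the increment of $M_j$ there. Then $M_j'\ge|\Delta|-2\delta_j$.

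- If $4\delta_j\le|\Delta|<8\delta_j$ for one of our scales, then $\Delta^2\le16\delta_jM_j'$.
- If $|\Delta|\ge2$, then $|\Delta|\le2\ell$ gives $\Delta^2\le16\ell\delta_2M_2'$.
- Otherwise $|\Delta|\le4/B$.

By (5), $\sum\Delta^2\le16\ell^2+4$. In particular $\mathrm{var}(z)=O(\ell)$.

Suppose $\psi_j$ rises by $\Delta>0$ over an interval. After its last visit to its initial value it avoids the lower barrier, so $z$ rises by at least $\Delta$ on that subinterval. Falls are symmetric. Therefore $\mathrm{var}(\psi_j)=O(\ell)$ as well, and $\mathrm{var}(\psi)=O(\ell^2)$. By (6), $\ln w$ is $O(1)$-Lipschitz in $(z,\psi)$, which finishes the proof. □

### 3.2 FROM WEIGHTS TO STRATEGIES

The decomposition by triggers and the top-down fixed point follow Farina et al. [2022]. Stability through the Markov chain tree theorem follows Anagnostides et al. [2023]. We need a version that involves only one path of the tree.

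*Proof of Claim 2.* Let $\mathbf e_\pi$ be the unit vector at $\pi$. We have $y^\sigma_{i,b}=\mathbf e_{(i,b)}+\sum_{i':\,\mathrm{par}(i')=(i,b)}y^\sigma_{i'}$. The flow constraints on $y$ then make the following sum telescope:
$$\sum_{(i,b)}y(i,b)(y^\sigma_{i,b}-y^\sigma_i)=y-y^\sigma_j.$$
This proves (b) for any $x$.

By definition, $\sum_bw_{\sigma,(i,b)}c_{\sigma,(i,b)}=0$. For (a) it remains to arrange $\sum_\sigma w_\sigma c_\sigma=0$. At the information set $i$, writing $x_b=x(i,b)$, this equation reads
$$x_b\Big(\omega+\sum_aq_{ba}\Big)=f_b+\sum_ax_aq_{ab},\tag{7}$$
where
$$\omega=\sum_{\emptyset\ne\sigma\preceq\mathrm{par}(i)}w_\sigma,\qquad q_{ab}=w_{(i,a)}\,y^{(i,a)}_i(i,b),\qquad f_b=\sum_{\sigma=(j,a),\ j\prec i}w_\sigma x(\sigma)\,y^\sigma_j(i,b).$$

We solve (7) from the top down. If $\mathrm{par}(i)=\emptyset$, take the stationary distribution of the chain with rates $q$. Otherwise, add a state $0$, with rate $f_b$ from $0$ to $b$ and rate $\omega$ from each action to $0$. Let $x_b$ be the ratio of the stationary probabilities of $b$ and $0$. Then (7) holds and $\omega\sum_bx_b=\sum_bf_b$. Equation (7) at $\mathrm{par}(i)$ says that $\sum_bf_b=\omega\,x(\mathrm{par}(i))$, so $x$ is a strategy.

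For (c), let $\mathcal K(\pi)$ consist of the indices whose information sets lie on the path to $\pi$. There are at most $W+W^2$ of them, and the statements about support and dependence follow from the formulas.

Suppose the logarithms of these weights change by at most $\delta$. Suppose also that $\ln x$ changes by at most $D$ at the information sets before $i$. Then $\ln\omega$ and $\ln q_{ab}$ change by at most $3\delta$, and $\ln f_b$ changes by at most $D+(1+2\log_2W)\delta$.

The tree theorem says that a state's stationary probability is proportional to the sum, over spanning trees directed toward it, of the product of the rates. In the ratio defining $x_b$, each product has at most $A_i$ factors. It contains at most one $f$ in the numerator and none in the denominator. Thus $\ln x_b$ changes by at most $D+(1+2\log_2W+6A_i)\delta$.

Adding along the path gives $O(W)\delta$. Each $c_\kappa(\pi)$ is a difference of two numbers in $[0,1]$, each identically zero or with logarithm changing by $O(W)\delta$. This proves (c). □

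### 3.3 MODEL ERROR ALONG A PATH

We superpose all the increments of the path, with random signs, into a single argument of the tensor. The argument is in the spirit of multilinear Grothendieck inequalities [Blei, 1979].

*Proof of Claim 3.* The left side equals
$$\sum_t\big[F(b^t,x^t_{-n})-F(b^t,x^{t-1}_{-n})\big]$$
for some vectors $b^t$ with $\sum_tb^t(\pi)^2\le1$ for every $\pi$. Change the other players from time $t-1$ to time $t$ one at a time. This gives $N-1$ sums. In each, one player $m$ contributes $x^t_m-x_m^{t-1}$. Each remaining player $l\ne n$ contributes a sequence $a^t$, equal either to $x^t_l$ throughout or to $x_l^{t-1}$ throughout.

For each such sequence set $a^0=0$, and write
$$a^t=\sum_{h=0}^{\lfloor\log_2R\rfloor}d^{h,\lfloor t/2^h\rfloor},\qquad d^{h,J}=a^{2^hJ}-a^{2^{h+1}\lfloor J/2\rfloor}.$$
For fixed $h$, the nonzero $d^{h,J}$ are increments over disjoint intervals. Expanding by multilinearity leaves at most $N(1+\log_2R)^{N-2}$ sums of the form
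$$\sum_tF\big(b^t,(d_l^{J_l(t)})_{l\ne n}\big).\tag{8}$$
Here $J_m(t)=t$, and $\sum_Jd^J_l(\pi)^2\le(V+1)^2$ for all $l$ and $\pi$.

Take independent uniform signs $\epsilon_{l,J}$ and set
$$\xi_l=\sum_J\epsilon_{l,J}\,d_l^J\quad(l\ne n),\qquad\xi_n=\sum_t\Big(\prod_{l\ne n}\epsilon_{l,J_l(t)}\Big)b^t.$$
Then (8) equals $\mathbb E\,F(\xi_1,\dots,\xi_N)$.

The signs multiplying the $b^t$ are independent, because of the factors $\epsilon_{m,t}$. So every coordinate of every $\xi_l$ is a random signed sum with variance at most $(V+1)^2$. Hoeffding's inequality and a union bound give $\mathbb E\|\xi_l\|_\infty^N\le C_N(V\sqrt{\ln\Gamma})^N$. By Hölder's inequality, (8) is at most $C_N(V\sqrt{\ln\Gamma})^N\|F\|_\square$. □

### 3.4 TWO PLAYERS WITHOUT SIMULATIONS

With two players, the model can be fitted by boosting, as in Frieze and Kannan [1999] and Hardt and Rothblum [2010]. The base learner must find vectors on which the current model is wrong. It searches for a diagonal scaling, an idea also used by Tropp [2009].

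**Claim 6.** *Let $F$ be a matrix with $d$ rows and columns in total. From $O(\ln^4d\,\ln(2/\delta))$ products with $F$ and $F^\top$, one can find vectors $\xi_1,\xi_2$ with entries in $[-1,1]$ such that $\xi_1^\top F\xi_2\ge\|F\|_\square/O(\ln^3d)$ with probability at least $1-\delta$.*

*Proof.* Assume $F\ne0$, and let $H$ be the symmetric matrix with off-diagonal blocks $F$ and $F^\top$. It suffices to find $y$ with $\|Hy\|_1/\|y\|_\infty\ge\|H\|_\square/O(\ln^3d)$. One block of $y$, normalized, and the signs of its image then form the required pair.

Let $p$ be a power of two with $2\log_2d\le p<4\log_2d$. Start with $D=I$ and repeat the following $Q=\Theta(\ln^2d)$ times.

1. Put $B=D^{-1/2}HD^{-1/2}$, $h_j=(B^p)_{jj}$ and $\Psi=\sum_jh_j$. Apply $B^{p/2}$ to $O(\ln d)$ Gaussian vectors to obtain estimates $\tilde h_j\in[h_j,2h_j]$. With probability $0.99$, all estimates in all rounds are valid.
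2. Call $j$ *heavy* if $\tilde h_j/\sum_l\tilde h_l>QD_{jj}/\mathrm{tr}D$. Let $\Pi$ project onto the other coordinates.
3. Record the candidate $y=D^{-1/2}\Pi B^{p/2}\zeta$ for a fresh standard Gaussian $\zeta$. Double $D_{jj}$ for every heavy $j$.

Each round multiplies $\mathrm{tr}D$ by at most $1+1/Q$, so $\mathrm{tr}D\le3d$. Also $\|H\|_\square\le\|B\|\,\mathrm{tr}D$, where $\|\cdot\|$ is the operator norm. Thus $\Psi$ starts at no more than $d\|H\|_\square^p$ and never falls below $(\|H\|_\square/3d)^p$.

For symmetric $X,Y$ and $p$ a power of two, $\mathrm{tr}(XY)^p\le\mathrm{tr}(X^pY^p)$ [Thompson, 1965]. So if the heavy coordinates carry at least $\Psi/64$, the doubling multiplies $\Psi$ by at most $127/128$. For a suitable $Q$ this cannot happen in every round. Fix a round in which it does not.

Let $\rho^2=2Q\Psi/\mathrm{tr}D$ and $y'=D^{-1/2}\Pi B^{p/2+1}\zeta$. The coordinates of $y$ have standard deviation at most $\rho$, and those of $y'$ at most $\|B\|\rho$. Write $B-\Pi B\Pi=(I-\Pi)B+\Pi B(I-\Pi)$ and apply Cauchy–Schwarz in the Frobenius norm to get
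$$\mathbb E\,y'^\top Hy\ge\mathrm{tr}B^{p+2}-\tfrac14\|B\|^2\Psi\ge\tfrac14\|B\|^2\Psi.$$
The last step uses $\mathrm{tr}B^{p+2}\ge\Psi(\Psi/d)^{2/p}\ge\Psi\|B\|^2/2$.

It follows that the standard deviations of the coordinates of $Hy$ sum to at least $\|B\|\Psi/(4\rho)\ge\rho\|H\|_\square/(8Q)$. By the Paley–Zygmund inequality, $\|Hy\|_1$ is at least a third of that sum with probability at least $0.15$. With probability $0.95$, $\|y\|_\infty=O(\rho\sqrt{\ln d})$. So some candidate succeeds with constant probability. Repeat the procedure and keep the best. □

**Theorem 7.** *For $N=2$, taking $K=\lceil\sqrt T\rceil$, one can obtain $\mathbb E\,\mathrm{Reg}(p)\lesssim T^{-3/2}$ from $O(T\ln^5(\Gamma T))$ evaluations, with no simulations and polynomially many operations.*

*Proof.* Evaluations accept only strategies, so we first project onto their span. For each player define $(P\xi)(\emptyset)=\xi(\emptyset)$ and
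$$(P\xi)(i,b)=\frac{(P\xi)(\mathrm{par}(i))}{A_i}+\xi(i,b)-\frac1{A_i}\sum_a\xi(i,a).$$
This is a projection onto the solutions of the flow constraints, and $\|P\xi\|_\infty\le4\|\xi\|_\infty$ by induction. Let $\bar U_n=P_1^\top U_nP_2$, so that $\|\bar U_n\|_1\le L$.

The projection fixes all strategies and all vectors $c_\kappa$. Replacing $U_n$ by $\bar U_n$ therefore changes none of the inner products in Fig. 1, and the proof of Theorem 4 applies with $\theta=\max_n\|\bar U_n-\hat U_n\|_\square$. The uniform strategy is strictly positive, so every $P\xi$ is a linear combination of it and one other strategy. A product with $\bar U_n$ or its transpose thus costs two evaluations.

The matrix $\bar U_n/L$ is the mean of some distribution $q^*$ over matrices with a single nonzero entry, equal to $\pm1$. Maintain such a distribution $q$, initially uniform, and let $\hat U_n/L$ be its mean. In each of $T$ rounds:

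1. Apply Claim 6 to $\bar U_n-\hat U_n$ with failure probability $1/(2T^2)$.
2. Compute $\gamma=\xi_1^\top(\bar U_n-\hat U_n)\xi_2/L$.
3. Multiply $q(X)$ by $\exp(\gamma\,\xi_1^\top X\xi_2)$ and normalize.

By Hoeffding's lemma, the relative entropy $D(q^*\|q)$ falls by at least $\gamma^2/2$. It starts at $O(\ln\Gamma)$, so the smallest $\gamma$ is $O(\sqrt{\ln\Gamma/T})$. Keep the model tested in that round. With probability at least $1-1/T$, both players' models have error $\lesssim T^{-1/2}$. The error is always at most $2L$, so $\mathbb E\theta\lesssim T^{-1/2}$. Apply Theorem 4. □

## 4 LOWER BOUND

We show that a faster algorithm would solve a Gaussian linear system with too few matrix-vector products. Braverman et al. [2020] and Wu and Fang [2026] derive such lower bounds from uncertainty about the smallest singular value, and the latter transfer them to matrix games. Two steps here are new: the solver also sees a noisy copy of the matrix, and it reuses that copy to connect different accuracies.

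Notation in this section is local, and unmarked norms are Euclidean or operator norms. Let $G,\Xi\in\mathbb R^{m\times m}$ and $b\in\mathbb R^m$ have independent standard Gaussian entries. Put $\lambda=\ln^2m$ and $Y=G+\lambda\Xi$.

The $j$th smallest singular value of $G$ satisfies
$$\Pr\big[\sigma_j\le\delta j/\sqrt m\big]\le(C\delta)^{j^2}\tag{9}$$
for all $j$ and $\delta>0$ [Szarek, 1991]. Hence, for large $m$, with probability at least $0.95$,
$$\|G\|\le3\sqrt m,\qquad\|G^{-1}\|=O(\sqrt m),\qquad\sum_j\sigma_j^{-1}=O(\sqrt m\ln m).\tag{10}$$

**Claim 8.** *Let $m$ be large. An algorithm that sees $Y$ and $b$, and makes at most $m/8$ products with each of $G$ and $G^\top$, has probability less than $1/2$ of finding $y$ with $\|y\|\le m^2$ and $\|Gy-b\|\le m^{-8}$.*

*Proof.* Suppose otherwise. Append the product $Gy$, so that the success event $\mathcal S$ is determined by the transcript. The transcript includes $Y$, $b$ and the algorithm's coins.

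Given $Y$, we have $G=B+\beta Z$, where $B=Y/(1+\lambda^2)$, $0<\beta\le1$, and $Z$ is standard Gaussian. With probability $1-o(1)$, $\|B\|\le3\sqrt m/\lambda$.

Let $\mathcal U$ and $\mathcal V$ be the spans of the left and right queries, and let $P$ project onto $\mathcal V^\perp$. Given the transcript, the block of $Z$ between $\mathcal U^\perp$ and $\mathcal V^\perp$ is still standard Gaussian [Wu and Fang, 2026, Lemma 5.1].

From the transcript, choose $\lceil m/2\rceil$ orthonormal vectors $u_j$ orthogonal to $\mathcal U+G\mathcal V$. Then $u_j^\top G=u_j^\top BP+\beta u_j^\top ZP$. Let $\mathcal F_j$ be the information in the transcript and $(I-u_ju_j^\top)G$. It determines a unit vector $v_j$ spanning the kernel of that matrix, and
$$Gv_j=(\mu_j+s_j\zeta_j)u_j,\qquad\mu_j=u_j^\top BPv_j,\qquad s_j=\beta\|Pv_j\|.$$
Here $\mu_j$ and $s_j$ are determined by $\mathcal F_j$, and $\zeta_j$ is standard Gaussian given $\mathcal F_j$. Almost surely $G$ is invertible, so $0<s_j\le1$.

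With probability at least $0.9$, (10) gives
$$\sum_j\Big|\frac{\mu_j}{\mu_j+s_j\zeta_j}\Big|=\sum_j|u_j^\top BPG^{-1}u_j|\le\|B\|\sum_l\sigma_l^{-1}=o(m).$$
Whenever the $j$th term is at most $1/2$, we have $|\mu_j|\le s_j|\zeta_j|$. Also $|\zeta_j|\le3$ with probability $0.99$. Averaging over $j$, there is a $j$ for which $\mathcal S\cap\{|\mu_j|\le3s_j\}$ has probability at least $1/4$.

That event is determined by $\mathcal F_j$. On it, the conditional probability of $|\mu_j+s_j\zeta_j|\le\delta$ is $\Omega(\delta)$ for $\delta\le1$. Taking $\delta=m^{-10}$,
$$\Pr[\mathcal S,\ \sigma_1\le\delta]=\Omega(\delta).$$

On the other hand, let $u$ be the left singular vector for $\sigma_1$. If $\mathcal S$ holds and $\sigma_1\le\delta$, then $|u^\top b|\le\delta m^2+m^{-8}=2m^{-8}$. Since $b$ is independent of $G$, (9) bounds the same probability by $O(\delta\sqrt m\cdot m^{-8})$. This is a contradiction. □

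**Theorem 9.** *There is a constant $c>0$ with the following property. Let $k\ge0$ and $T\ge1$ be integers, and let $\ell=\ln(k+T+2)$. There is a class of two-player zero-sum games with common information sets, $W=2$ and $\Gamma=O((k+T)\ell^4)$. For every randomized algorithm making at most $k\Gamma$ simulations and $T$ evaluations, some game in the class has*
$$\Pr\Big[\mathrm{Reg}(p)>\frac{c}{T\sqrt{k+T}\;\ell^{12}}\Big]>\frac13 .$$

*Proof.* Let $m$ be the least integer above a large constant with $m\ge(k+T)\ln^4m$. Put
$$d=2m,\qquad\eta=\frac1{T\ln^4m}\ge\frac1m,\qquad\gamma=\frac{\sqrt m}{\ln^6m},\qquad S=\frac1{\sqrt m}\begin{pmatrix}0&G\\-G^\top&0\end{pmatrix}.$$

*The games.* The players privately receive independent uniform types $i,j\in\{1,\dots,2d\}$. They simultaneously choose $a_1,a_2\in\{\pm1\}$. Nature tosses a hidden coin $\chi\in\{\pm1\}$ whose mean depends on $(i,j)$. Player 1 receives $a_1(a_2\chi-h_i)/2$ from player 2, where $|h_i|\le1$. The class consists of all such games, and $\Gamma=16m$.

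There are a constant $0<c_0\le1$ and a linear isometry $J_1:\mathbb R^d\to\mathbb R^{2d}$ with $\|J_1v\|_1\ge c_0\sqrt d\|v\|$ for all $v$ [Kashin, 1977]. Composing with a random rotation gives a second such isometry $J_2$ for which $J_1J_2^\top$ has entries $O(\sqrt{\ln m/m})$. Fix both. With probability $1-o(1)$, the entries of
$$H=J_1(\eta I+S)J_2^\top$$
obey the same bound. Call $(G,b)$ *good* if this holds, (10) holds, and $\|b\|\le2\sqrt m$. This has probability at least $0.9$.

Suppose an algorithm achieves regret at most $\varepsilon=c_0^2\gamma\eta/(16d)$, with probability $2/3$, on every game in the class. Since $\varepsilon=\Theta(1/(T\sqrt m\ln^{10}m))$, it suffices to contradict Claim 8.

*One run halves a residual.* Given $r\in\mathbb R^d$, rescale it to norm $c_0\eta\sqrt d$. Use coin means $\gamma H_{ij}$ and $h=\gamma J_1r/(2d)$. For good $G$ this is a game in the class. If $\xi_1,\xi_2$ are the players' mean actions by type, the expected payoff is
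$$\frac{\gamma}{8d^2}\,\xi_1^\top J_1\big((\eta I+S)J_2^\top\xi_2-r\big).$$
An evaluation costs $O(1)$ products with $G$ and $G^\top$.

Since $S$ is skew-symmetric, $R=(\eta I+S)^{-1}$ has norm at most $1/\eta$. By duality, $J_2^\top[-1,1]^{2d}$ contains the ball of radius $c_0\sqrt d$, and hence contains $Rr$. So player 2 can force the payoff to be zero.

Switching to a fixed strategy is a combination of one deviation per trigger. Hence $\mathrm{Reg}(p)$ is at least the duality gap of the marginals of $p$. If $\xi_2$ is player 2's marginal and $z=J_2^\top\xi_2$, then
$$\mathrm{Reg}(p)\ge\frac{\gamma}{8d^2}\,c_0\sqrt d\,\|(\eta I+S)z-r\|.$$
Regret at most $\varepsilon$ thus gives a residual of at most $\|r\|/2$.

*Supplying simulations.* A *table* holds $\lceil\ln^2m\rceil$ independent coins of mean $\gamma H_{ij}$ for each pair $(i,j)$. It does not depend on $r$. A run makes at most $16m^2$ simulations, which is the number of pairs. So one table supplies a run, except with probability $m^{-\omega(1)}$.

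We will need $O(\ln^2m)$ tables, that is, $q=O(\ln^4m)$ coins per pair. We generate them from $Y$. The list of $q$ copies of $\sqrt mH$ is a known affine function of $G$, whose linear part has norm at most $\sqrt{2q}$. Apply this function to $Y$. Add independent Gaussian noise to make the noise covariance exactly $2q\lambda^2I$. Divide each entry by $\ln^6m$, clip it to $[-1,1]$, and toss a coin with that mean.

Given a good $G$, these coins are independent. Clipping occurs only at $\Omega(\ln^2m)$ standard deviations, so their joint law is within $m^{-\omega(1)}$ in total variation of the law of true tables.

*Applying $R$ accurately.* Fix a good $G$ and a vector $r$. Run the algorithm $O(\ln m)$ times and keep the answer with the smallest residual. Repeat on that residual for $O(\ln m)$ stages. Every run uses its own table, which is independent of its input. The result is within $m^{-40}\|r\|$ of $Rr$, except with probability $m^{-40}$. The cost is $O(T\ln^2m)$ products.

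*Solving the system.* The matrix $Q=2\eta R-I$ is orthogonal, and $I-Q=2SR$. The singular values of $S$ are $\Omega(1/m)$, so the eigenvalues of $I-Q$ have modulus $\Omega(1/(m\eta))$. The average of the first $O(m\eta)$ powers of $Q$ therefore has norm at most $1/2$.

Raise this average to the power $\lceil10\log_2m\rceil$. We get a convex combination $\sum_j\alpha_jQ^j$ of norm at most $m^{-10}$ and degree $O(m\eta\ln m)\le m$. Let $r_0=(b/\sqrt m,0)$ and $r_{l+1}=2\eta Rr_l-r_l$. Then
$$z=2\sum_j\alpha_j\sum_{l<j}Rr_l\qquad\text{satisfies}\qquad Sz=r_0-\sum_j\alpha_jQ^jr_0 .$$

All these applications of $R$ must share the same tables. To keep their inputs independent of the tables, we use the random rounding of Saks and Zhou [1999]. Round each computed $Rr_l$ to a grid of mesh $m^{-20}$ with a fresh uniform offset.

Compare this with an ideal process that applies $R$ exactly and then rounds in the same way. Given $(G,b)$, the inputs of the ideal process are independent of the tables, and they have norm $O(1)$. By a union bound, our procedure is accurate to $m^{-30}$ on all of them with probability $1-o(1)$. Each rounding then agrees except with probability $O(m^{-9})$. By induction, the two processes coincide with probability $1-o(1)$.

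Since $Q$ is orthogonal and $\|R\|\le m$, rounding changes $z$ by $O(m^{-16})$. The second block $y$ of $z$ therefore satisfies $\|Gy-b\|\le m^{-8}$, and $\|y\|=O(m)$ by (10).

We have used $O(m\eta\ln m\cdot T\ln^2m)=O(m/\ln m)$ products and succeeded with probability at least $0.9-o(1)$. This contradicts Claim 8. □

## 5 CONCLUSION

For games with a fixed number of players and bounded width, the error of a sampled model is divided by the number of exact evaluations, up to logarithms. This is optimal when $k\ge T$. For two players the optimal rate is $1/(T\sqrt{k+T})$ throughout.

Several questions remain. With three or more players and $k<T$, our bounds do not meet, because Claim 6 applies only to matrices. The hidden factor grows exponentially with the number of players, and we do not know whether it must. Finally, our algorithm differs from that of Dudík and Gordon. It guarantees the exponent they observed, but it does not explain their experiment or offer their control over welfare and entropy.
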